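\documentclass[preprint]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{Neural Network Operators, Strict Convexity and the Limit of the Iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Acu and Ra\c sa proved that the iterates of their normalized neural network
operators converge uniformly to an explicit weighted mean of the sampled
values. We give a short, self-contained proof. Because the square function
is strictly convex, one application of the operator strictly decreases the
weighted mean square of every nonconstant function on the nodes. This
observation replaces both the proof that the sampling matrix is primitive
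and the convergence theorem for primitive stochastic matrices. It requires
no restriction on the number of nodes. The limit of the iterates without
normalization, the uniqueness of the invariant measure and the properties of
the associated Markov chain follow in a few lines. We also shorten the proof
of the formula for the derivatives of the operators.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Neural network operators are constructive counterparts of the density
theorem of Cybenko \cite{Cy}. Cardaliaguet and Euvrard \cite{CE} built
networks directly from samples of a function, and Costarelli and Spigler
\cite{CS} developed the approximation theory of normalized operators with
sigmoidal activation. Acu, Costarelli, Ra\c sa and Vinti \cite{ACRV} examined
shape preservation for the ramp function and for central B-splines.

Acu and Ra\c sa \cite{AR} introduced a family of kernels obtained by repeated
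averaging. They expressed the derivatives of the resulting operators through
finite differences and then turned to the iterates. Their main result on
iterates, \cite[Theorem~7.2]{AR}, identifies the limit for the normalized
operators. Its proof shows that a power of the sampling matrix has only
positive entries and then quotes the convergence theorem for primitive
stochastic matrices, which contains the limiting argument.

There are several established approaches to limits of this kind. Kelisky and
Rivlin \cite{KR} treated the Bernstein operators, and Nagler \cite{Na}
treated quasi-compact Markov operators by spectral projections. Biswas
\cite{Bi} surveyed proofs of the matrix convergence theorem. The shortest
that we know are Markov's oscillation argument \cite[Section~3]{Bi} and
Doeblin's minorization argument \cite[Theorem~4.9]{LPW}. Both first produce a
positive power of the matrix, then prove a contraction estimate for that
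power, and finally pass to the remaining exponents.

Our proof works with a single application of the operator. Each nodal value
is averaged with its neighbor, so Jensen's inequality for the square is
strict somewhere unless all nodal values agree. The operator is therefore a
strict contraction, in a weighted Euclidean norm, on the finite-dimensional
space of functions with mean zero. No positive matrix power, eigenvalue or
theorem on Markov chains is needed. The complete argument consists of
Proposition~\ref{p:kernel} and the proof of Theorem~\ref{t:main}.

The principle behind it is classical. R\'enyi \cite{Re} used strict
convexity, in the form of relative entropy, to prove convergence for Markov
chains with positive transition probabilities. In probabilistic language,
our contraction is an instance of the fact that an indecomposable finite
joint distribution has maximal correlation less than one; see Witsenhausen
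\cite{Wi}. Fill \cite{Fi} obtained convergence rates from the decrease of the
variance. The closest argument that we know is due to Nedi\'c and Liu
\cite[Section~IV]{NL}, who build on work of Touri. For averaging matrices
that vary in time, they compute the decrease of a weighted variance, bound it
from below along a path, and compare the bound with the variance. For one
fixed operator only the sign of the decrease matters, and these three
computations can be omitted. Our contribution is the resulting short proof of
the theorem of \cite{AR}; we claim no new general theorem on Markov chains.

The same inequality replaces the eigenvalue analysis used in \cite{AR} for
the operators without normalization. For completeness we also include a brief
proof of the derivative formula, so that all the theorems of \cite{AR} are
recovered. None of our proofs relies on a result from the works cited above.

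\section{Kernels obtained by averaging}

All functions are real-valued. Let \(\varphi_0\in C(\mathbb R)\) be even,
nonincreasing on \([0,\infty)\), and zero for \(|x|\geq b_0\), where
\(b_0>\frac12\). Suppose that
\begin{equation}\label{e:unity}
\sum_{j\in\mathbb Z}\varphi_0(x-j)=1,\qquad x\in\mathbb R.
\end{equation}
Every initial kernel admitted in \cite{AR} has these properties. Put
\[
\varphi_{k+1}(x):=\int_{-1/2}^{1/2}\varphi_k(x+t)\,dt,
\qquad b_k:=b_0+\frac k2,\qquad k\in\mathbb N_0.
\]

\begin{prop}\label{p:kernel}
Each \(\varphi_k\) is continuous, even and nonnegative, vanishes for
\(|x|\geq b_k\), and satisfies \eqref{e:unity}. If \(k\geq1\), then
\(\varphi_k>0\) on \([-1,1]\).
\end{prop}

\begin{proof}
The properties in the first sentence pass from \(\varphi_k\) to
\(\varphi_{k+1}\) under the integral sign. If \(\varphi_0(\frac12)\) were
zero, every term of \eqref{e:unity} would vanish at \(x=\frac12\). Hence
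\(\varphi_0>0\) on \([-\frac12,\frac12]\). If \(\varphi_k>0\) on this interval
and \(|x|\leq1\), then the integrand defining \(\varphi_{k+1}(x)\) is positive
at \(t=-x/2\), so \(\varphi_{k+1}(x)>0\). Induction completes the proof.
\end{proof}

\section{Neural network operators and their derivatives}

From now on \(k,n\geq1\) are integers, \(\varphi:=\varphi_k\) and
\(I_n:=\{-n,\ldots,n\}\). The operator without normalization is
\[
(\widetilde L_nf)(x):=\sum_{j\in I_n}\varphi(nx-j)f\!\left(\frac jn\right),
\qquad f\in C[-1,1],\quad x\in[-1,1].
\]
The next result is \cite[Theorem~5.1]{AR}; it is not used in later sections.
We differentiate as one does for cardinal spline series \cite{Sch}. Summing
over all integers avoids boundary terms at the intermediate steps. Write
\(\Delta_hf(y):=f(y+h)-f(y)\).

\begin{theorem}\label{t:der}
Let \(f\in C[-1,1]\), \(0\leq m\leq k\) and \(|nx|\leq n+1-b_k\). Then
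\begin{equation}\label{e:der}
(\widetilde L_nf)^{(m)}(x)
=n^m\sum_{j=-n+m}^{n}\varphi_{k-m}\!\left(nx-j+\frac m2\right)
\Delta_{1/n}^mf\!\left(\frac{j-m}{n}\right).
\end{equation}
This quantity is nonnegative if \(f\in C^m[-1,1]\) and \(f^{(m)}\geq0\).
\end{theorem}

\begin{proof}
For \(r\geq1\) we have
\(\varphi_r'(y)=\varphi_{r-1}(y+\frac12)-\varphi_{r-1}(y-\frac12)\). Hence,
for every finitely supported sequence \((c_j)\),
\[
\frac{d}{dy}\sum_{j\in\mathbb Z}c_j\varphi_r(y-j)
=\sum_{j\in\mathbb Z}(c_j-c_{j-1})\,
\varphi_{r-1}\!\left(y-j+\frac12\right).
\]
Extend \(f\) by zero and apply this rule \(m\) times, starting from
\(c_j=f(j/n)\). This gives \eqref{e:der} with the sum taken over
\(\mathbb Z\). If \(j>n\) or \(j<-n+m\), then
\(|j-\frac m2|\geq n+1-\frac m2\). Thus \(|nx-j+\frac m2|\geq b_{k-m}\), and
the term vanishes. For the last assertion, the mean value theorem shows that
each difference in \eqref{e:der} equals \(n^{-m}f^{(m)}(\xi)\) for some
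\(\xi\in[-1,1]\).
\end{proof}

\begin{remark}
For \(|nx|\leq n+1-b_k\), the weights \(\varphi(nx-j)\), \(j\in I_n\), sum to
one and vanish unless \(|x-j/n|<b_k/n\). Therefore
\(|(\widetilde L_nf)(x)-f(x)|\leq\omega(f;b_k/n)\), where \(\omega\) is the
modulus of continuity. So \(\widetilde L_nf\to f\) uniformly on compact
subsets of \((-1,1)\), which is \cite[Theorem~5.2]{AR}.
\end{remark}

\section{Iterates of the normalized operators}

By Proposition~\ref{p:kernel}, the function
\(d_n(x):=\sum_{j\in I_n}\varphi(nx-j)\) is positive on \([-1,1]\). Put
\(d_{n,i}:=d_n(i/n)\) and \(D_n:=\sum_{i\in I_n}d_{n,i}\), and define
\[
(L_nf)(x):=\sum_{j\in I_n}\frac{\varphi(nx-j)}{d_n(x)}
f\!\left(\frac jn\right),
\qquad
\mu_n(f):=\frac1{D_n}\sum_{i\in I_n}d_{n,i}f\!\left(\frac in\right).
\]
Both expressions are weighted averages of the values of \(f\) on the set of
nodes \(S_n:=\{j/n:j\in I_n\}\). Thus \(L_n\) also acts on the
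finite-dimensional space \(H\) of functions on \(S_n\). We give \(H\) the norm
\(\|g\|_2:=\sqrt{\mu_n(g^2)}\).

The following is \cite[Theorem~7.2]{AR}, without the assumption
\(n\geq b_k\) made there.

\begin{theorem}\label{t:main}
For every \(f\in C[-1,1]\), the iterates \(L_n^\ell f\) converge to the
constant \(\mu_n(f)\), uniformly on \([-1,1]\), as \(\ell\to\infty\).
\end{theorem}

\begin{proof}
Since \(\varphi\) is even, every \(g\in H\) satisfies
\begin{equation}\label{e:inv}
\mu_n(L_ng)=\frac1{D_n}\sum_{i,j\in I_n}\varphi(i-j)\,
g\!\left(\frac jn\right)=\mu_n(g).
\end{equation}

Jensen's inequality gives \((L_ng)^2\leq L_n(g^2)\) at every node. If \(g\)
is not constant, it takes different values at two adjacent nodes \(i/n\) and
\((i+1)/n\). Both values have positive weight in the average \((L_ng)(i/n)\),
because \(\varphi(0),\varphi(1)>0\). The inequality is therefore strict at
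\(i/n\). Applying \(\mu_n\) and using \eqref{e:inv} for \(g^2\), we get
\begin{equation}\label{e:strict}
\|L_ng\|_2<\|g\|_2\qquad\text{for every nonconstant }g\in H.
\end{equation}

By \eqref{e:inv}, \(L_n\) maps \(V:=\{g\in H:\mu_n(g)=0\}\) into itself. The
unit sphere of \(V\) is compact and contains no constant function, so
\eqref{e:strict} shows that \(L_n\) has norm less than one on \(V\). Taking
\(g:=f-\mu_n(f)\), we conclude that \(L_n^\ell g\to0\) at every node. Since
each value of \(L_n^{\ell+1}g\) on \([-1,1]\) is an average of these nodal
values,
\[
\|L_n^{\ell+1}f-\mu_n(f)\|_\infty=\|L_n^{\ell+1}g\|_\infty
\leq\max_{S_n}|L_n^\ell g|\longrightarrow0.\qedhere
\]
\end{proof}

\begin{remark}
The choice of norm is what makes one step sufficient. For \(n\geq b_k\), the
function \(g(j/n)=\operatorname{sgn}j\) belongs to \(V\) and satisfies
\((L_ng)(\pm1)=\pm1\). One application of \(L_n\) decreases neither its
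maximum norm nor its oscillation. Contraction arguments based on those
quantities must therefore pass to a power of \(L_n\).
\end{remark}

\begin{remark}
If \(q<1\) is the norm of \(L_n\) on \(V\), then \(d_{n,i}\geq\varphi(0)\) and
\(\|f-\mu_n(f)\|_2\leq\|f\|_\infty\) turn the last line of the proof into
\[
\|L_n^{\ell+1}f-\mu_n(f)\|_\infty
\leq\sqrt{D_n/\varphi(0)}\;q^\ell\,\|f\|_\infty.
\]
So the convergence is geometric in operator norm. The proof gives no
numerical value for \(q\); for explicit bounds see \cite[Theorem~2]{NL}.
\end{remark}

\begin{remark}
We used only that \(\varphi\) is continuous, even, nonnegative, and positive
on \([-1,1]\). Compact support and \eqref{e:unity} are not needed in this
section. For example, Theorem~\ref{t:main} also holds for
\(\varphi(x)=\frac12(\sigma(x+1)-\sigma(x-1))\), where \(\sigma\) is the
logistic function.
\end{remark}

\section{Iterates of the operators without normalization}

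Inequality \eqref{e:strict} also yields \cite[Theorem~6.1]{AR}.

\begin{theorem}
For every \(f\in C[-1,1]\), we have
\(\|\widetilde L_n^{\,\ell}f\|_\infty\to0\) as \(\ell\to\infty\).
\end{theorem}

\begin{proof}
We have \((\widetilde L_ng)(x)=d_n(x)(L_ng)(x)\). By
Proposition~\ref{p:kernel}, \(0<d_n(x)\leq1\) and
\(d_n(1)\leq1-\varphi(1)<1\). Hence
\[
\|\widetilde L_ng\|_2\leq\|L_ng\|_2\leq\|g\|_2,\qquad g\in H.
\]
The first inequality is strict if \(g\) is a nonzero constant, and the second
is strict if \(g\) is not constant. By compactness of the unit sphere,
\(\widetilde L_n\) has norm less than one on \(H\). Consequently,
\(\|\widetilde L_n^{\,\ell+1}f\|_\infty
\leq\max_{S_n}|\widetilde L_n^{\,\ell}f|\to0\).
\end{proof}

\section{The invariant measure and the Markov chain}

The matrix of \(L_n\) on \(H\) is the stochastic matrix
\(M_n:=(\varphi(i-j)/d_{n,i})_{i,j\in I_n}\). We regard \(\mu_n\) as the
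probability measure with mass \(\pi_{n,i}:=d_{n,i}/D_n\) at \(i/n\). A
probability Radon measure \(\mu\) on \([-1,1]\) is called invariant if
\(\mu(L_nf)=\mu(f)\) for all \(f\in C[-1,1]\). Theorems~7.1, 8.1 and~9.1 of
\cite{AR} now follow from Theorem~\ref{t:main}.

\begin{cor}
For all \(k,n\geq1\):
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item \((M_n^\ell)_{i,j}\to\pi_{n,j}\) as \(\ell\to\infty\), for all
\(i,j\in I_n\);
\item \(\mu_n\) is the only invariant probability Radon measure of \(L_n\);
\item the Markov chain with transition matrix \(M_n\) is irreducible,
aperiodic and reversible, and \(\pi_n:=(\pi_{n,i})_{i\in I_n}\) is its only
stationary distribution.
\end{enumerate}
\end{cor}

\begin{proof}
For (i), apply Theorem~\ref{t:main} to a continuous function that equals one
at \(j/n\) and zero at the other nodes.

For (ii), \(\mu_n\) is invariant by \eqref{e:inv}. Any invariant \(\mu\)
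satisfies \(\mu(f)=\mu(L_n^\ell f)\to\mu_n(f)\), so \(\mu=\mu_n\).

For (iii), part (i) shows that all sufficiently high powers of \(M_n\) have
positive entries, which gives irreducibility and aperiodicity. The chain is
reversible because \(\pi_{n,i}(M_n)_{i,j}=\varphi(i-j)/D_n\) is symmetric in
\(i\) and \(j\). Its stationary distributions are the invariant probability
measures supported on \(S_n\), so (ii) gives the last assertion.
\end{proof}

\begin{remark}
Let \(\rho:=\lceil b_k\rceil-1\). We have \(D_n\leq2n+1\), and \(d_{n,i}=1\)
for \(|i|\leq n-\rho\). Thus \(\pi_{n,i}\geq1/(2n+1)\) for all but at most
\(2\rho\) indices. The total variation distance from \(\pi_n\) to the uniform
distribution is therefore
\[
\sum_{i\in I_n}\max\left\{\frac1{2n+1}-\pi_{n,i},\,0\right\}
\leq\frac{2\rho}{2n+1},
\]
as in \cite[Remark~9.1]{AR}.
\end{remark}

\end{document}
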